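# Directional mislearning and the limits of public goods provision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much cooperation the directional learning rule of Nax and Perc can sustain when the public goods game is not required to be linear or symmetric. Fix the step size and a positive noise level, and let $V$ be the stationary contribution of a solitary learner for whom contributing is strictly better. We prove that in every finite two-action game each player's stationary contribution lies between $1-V$ and $V$. We then construct public goods dilemmas in which the population average approaches $V$, or any other level in this range. In these games free-riding is strictly dominant, contributions never harm other players, and no coalition short of the whole population can profit from leaving the equilibrium. The games are large, nonlinear and tuned to the learning parameters, and their benefits far exceed the cost of contributing. For noise levels up to $1/2$, $V$ tends to one as the step size tends to zero, so almost full provision is possible. For a fixed step size of at most $1/2$, however, vanishing noise does not select a pure outcome in any game.

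---

People who know little about their strategic environment can still repeat changes that paid off and reverse changes that did not. Such directional learning has a long experimental history [1], and it has been observed in public goods experiments where subjects see only their own payoffs [2]. Nax and Perc [3] turned it into a simple Markov model and proposed that it can explain contributions without social preferences. Players who happen to contribute together may all gain, and each may credit her own action for the gain.

For the linear public goods game with dominant free-riding, Ref. [3] states three limits on this effect. The stationary contribution stays below one half. It decreases with the $k$-strength of the free-riding equilibrium, which is the largest coalition size that the equilibrium withstands. It also vanishes with the noise. That paper closes by suggesting the study of populations with more structure. This raises the question of how much the same learners can achieve if we are free to choose who benefits from whom.

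Related work suggests conflicting answers. Foster, Knight and Krapohl [4] prove a ceiling of one half for a broad class of imitation dynamics in heterogeneous populations, provided that defectors always earn more than cooperators. On the other hand, cooperation arises under aspiration learning [5], under trial-and-error adjustment of quantities [6], under rules designed to maximize welfare [7], and through the spontaneous coupling of $Q$-learners [8]. Strictly dominated strategies also survive in suitably constructed games under many evolutionary dynamics [9, 10]. None of these results covers the rule of Ref. [3]. That rule stores no aspiration level or payoff estimate, and it ignores payoffs unless the player has just switched actions.

Here we leave the rule unchanged and find the exact range of contribution levels that it can produce. The upper end of the range is the level reached when contributing really is the better action. We show that it can be approached when contributing is always the worse action, and when the free-riding equilibrium is as strong as it can be in a dilemma.

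The idea is as follows. Arrange the players in a square array, and let each benefit from the contributors outside her own row and column. A record of the previous round's row and column totals determines this count, up to the player's own action. Replacing the count by the recorded value therefore changes her payoff by an amount that reveals what she did. We arrange for her payoff to rise after she has defected and to fall after she has contributed. Every switch towards contributing then coincides with a gain, and every switch away from it coincides with a loss. The record is short, so a vanishing minority of the population can carry it. The main difficulty is that this minority consists of ordinary noisy learners playing a fixed game with nonnegative externalities.

We first describe the model, prove the ceiling and estimate its height. We then give the construction and discuss its scope. Two supporting lemmas are proved in the Methods section.

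## Results

### Public goods dilemmas with directional learning

In each round $t=0,1,\dots$, each of $n$ players chooses $c_i^t\in\{0,1\}$ and receives $u_i(c^t)$. The payoff functions are the same in every round. Fix a step size $\delta=1/m$, with $m$ a positive integer, and a noise level $0<\epsilon<1$.

The state of a player is a pair $(j,a)$, where $j\in\{0,\dots,m\}$ is her *level* and $a$ is her previous action. She contributes with probability $p=j\delta$. With probability $\epsilon$ she is then *perturbed*, and her level changes by a uniformly chosen element of $\{-1,0,1\}$. Otherwise she considers the sign of
$$(c_i^t-c_i^{t-1})\,\bigl(u_i(c^t)-u_i(c^{t-1})\bigr)$$
and applies one of three rules.

- **upward:** if the sign is positive, her level rises by one.
- **neutral:** if it is zero, her level changes by a uniformly chosen element of $\{-1,0,1\}$ when $0<j<m$, and stays put when $j\in\{0,m\}$.
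- **downward:** if it is negative, her level falls by one.

Steps that would leave the grid are cancelled, and all random draws are independent. These are the perturbed update rules of Ref. [3].

After $m+1$ consecutive downward perturbations a player is in state $(0,0)$, whatever else has happened. We call such a run a *reset*. Since all players can be reset together, the stationary distribution is unique. We write $E[p_i]$ for the stationary contribution of player $i$.

A *public goods dilemma* is a game with payoffs
$$u_i(c)=1-c_i+b_i(c_{-i}),\tag{1}$$
where each benefit $b_i$ is nondecreasing in the other players' contributions, $b_i(0,\dots,0)=0$, and $b_i(1,\dots,1)>1$. Contributing thus always costs one unit, and everyone prefers full contribution to none. Up to an affine change of payoffs, the linear game of Ref. [3] with marginal per-capita return $1/n<R<1$ is the case $b_i=\frac{R}{1-R}\sum_{l\ne i}c_l$.

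We call an equilibrium *$k$-strong* if no coalition of at most $k$ players can deviate so that all its members gain. This is the sense in which $k$-strength enters the argument of Ref. [3]. In a public goods dilemma, universal free-riding is the only Nash equilibrium, and it is at most $(n-1)$-strong.

Our benchmark is the *solitary contributor*, a single player with $u(1)>u(0)$. She applies the upward rule after every unperturbed switch. We denote her stationary contribution by $V=V(\delta,\epsilon)$. Her mirror image, the *solitary free-rider*, has stationary contribution $1-V$.

### A ceiling on contributions

> **Proposition 1:** In every game with finitely many players and two actions per player, every directional learner satisfies $1-V\le E[p_i]\le V$.

A player's level affects how often she switches, and hence how often she can be pushed upward later. We must therefore show that an upward push is always best in the long run.

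For $f:\{0,\dots,m\}\to\mathbb R$, set $f(-1)=f(0)$, $f(m+1)=f(m)$ and $\Delta f(j)=f(j+1)-f(j)$. Define
$$Zf(j)=\tfrac13\bigl(f(j-1)+f(j)+f(j+1)\bigr),\qquad Uf(j)=(1-\epsilon)f(j+1)+\epsilon Zf(j).$$
Let $Nf=Zf$ at interior levels and $Nf=(1-\epsilon)f+\epsilon Zf$ at the two ends. These operators describe the upward and neutral rules, including perturbations. Their difference $G=U-N$ satisfies $Gf(m)=0$ and
$$Gf(j)=\tfrac{1-\epsilon}{3}\bigl(2\Delta f(j)+\Delta f(j-1)\bigr)\qquad(0<j<m).$$
If $f$ is nondecreasing, then so are $Uf$ and $Nf$, and $Nf(j)\le Uf(j)\le f(j+1)$.

In this subsection we write $p_j=j\delta$ for the contribution probability at level $j$. For $0\le\beta<1$, let $h_a(j)$ be the expected $\beta$-discounted sum of contributions of a solitary contributor who starts from $(j,a)$. Then
$$h_1=p+\beta\bigl(pNh_1+(1-p)Uh_0\bigr),\qquad h_0=p+\beta\bigl(pUh_1+(1-p)Nh_0\bigr),$$
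and hence
$$h_0-h_1=\beta\bigl(pGh_1-(1-p)Gh_0\bigr).\tag{2}$$
Taking differences gives $\Delta h_a(j)=\delta+\beta X_a(j)$ for $0\le j<m$, where
$$\begin{aligned}X_1(j)&=p_j\Delta Nh_1(j)+(1-p_{j+1})\Delta Uh_0(j)+\delta\,[Nh_1(j+1)-Uh_0(j)],\\X_0(j)&=p_j\Delta Uh_1(j)+(1-p_{j+1})\Delta Nh_0(j)+\delta\,[Uh_1(j+1)-Nh_0(j)].\end{aligned}$$

We claim that all these increments $\Delta h_a(j)$ are positive. They are positive at $\beta=0$ and continuous in $\beta$. Suppose that one of them vanishes for some $\beta<1$, and take the smallest such $\beta$. Both $h_0$ and $h_1$ are then nondecreasing, so the middle terms of $X_1$ and $X_0$ are nonnegative. Equation (2) gives
$$Nh_0(j)\le Uh_0(j)\le h_0(j+1)\le h_1(j+1)+\beta p_{j+1}Gh_1(j+1).\tag{3}$$

Put $\alpha_j=\Delta h_1(j)$. For $j\le m-2$, inequality (3) yields
$$3X_1(j)\ge p_j(\alpha_{j-1}+\alpha_j+\alpha_{j+1})+\delta\bigl[\alpha_{j+1}-\alpha_j-p_{j+1}(2\alpha_{j+1}+\alpha_j)\bigr].$$
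The coefficient of $\alpha_{j+1}$ is $(1-2\delta)p_{j+1}$, which is nonnegative because $m\ge2$ in this case. For $j=m-1$ we obtain instead
$$3X_1(j)\ge p_j\bigl(\alpha_{j-1}+(2-\epsilon)\alpha_j\bigr)-\delta\epsilon\alpha_j.$$
In both cases,
$$3X_1(j)\ge p_j\alpha_{j-1}+(p_j-2\delta)\alpha_j.$$
If $\alpha_j=0$, this gives $X_1(j)\ge0$ and so $\alpha_j\ge\delta$, a contradiction. No increment of $h_1$ therefore vanishes. The same inequality shows that
$$\alpha_j\ge\tfrac13\beta p_j\alpha_{j-1}\qquad(2\le j<m).\tag{4}$$

We turn to $h_0$. For $1\le j\le m-2$ we have $p_j\ge\delta$ and $\Delta Uh_1(j)\ge(1-\epsilon)\alpha_{j+1}+\epsilon\alpha_j/3$. By (3), the bracket in $X_0(j)$ is at least
$$Nh_1(j+1)-h_1(j+1)+(1-\beta p_{j+1})Gh_1(j+1)\ge\tfrac13\bigl[(1-\epsilon)(1-\beta p_{j+1})-1\bigr]\alpha_j.$$
Adding these estimates and using (4),
$$X_0(j)\ge\delta(1-\epsilon)\bigl(\alpha_{j+1}-\tfrac13\beta p_{j+1}\alpha_j\bigr)\ge0.$$
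For $j=m-1\ge1$ we have $\Delta Uh_1(j)\ge\epsilon\alpha_j/3$, and the bracket is at least $-\epsilon\alpha_j/3$, so again $X_0(j)\ge0$. Finally, if $\Delta h_0(0)=0$, then (2) gives $Nh_0(0)=h_0(0)\le h_1(0)\le Uh_1(1)$, so $X_0(0)\ge0$. In each case the increment is at least $\delta$. No increment of $h_0$ vanishes either, and the claim follows.

Now consider a learner in an arbitrary game, and condition on the history and on all actions in the current round. If she repeats her action, her level moves according to $N$. If she switches, it moves according to $U$, $N$ or the downward rule, and $U$ gives the largest expectation to any increasing function. Writing $x^t$ for her state and $h(j,a)=h_a(j)$, we obtain
$$E\bigl[p_i^t+\beta h(x^{t+1})\bigr]\le E\bigl[h(x^t)\bigr].$$
In the stationary state this gives $E[p_i]\le(1-\beta)\max h$, and the right-hand side tends to $V$ as $\beta\to1$. Exchanging the names of the two actions gives the lower bound. ∎

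The ceiling is given by a chain with only $2(m+1)$ states. For example, its balance equations yield
$$V(1,\epsilon)=\frac1{1+\epsilon},\qquad V(\tfrac12,\epsilon)=\frac{20-\epsilon-\epsilon^2}{21+14\epsilon-\epsilon^2+2\epsilon^3}.$$
In general we have the following estimates.

> **Proposition 2:** There is an absolute constant $C_0$ such that, for $\epsilon\le1/2$,
> $$1-V\le C_0\min\bigl\{\sqrt\delta,\ \epsilon+e^{-1/(8\delta)}\bigr\}.$$
> For $\delta\le1/2$ and every $0<\epsilon<1$, we have $1-V\ge\frac12(\delta/3)^{m+1}$.

To prove this, let $\pi$ be the stationary law of the solitary free-rider and $\pi_j$ the mass of level $j$. For $0<j<m$, let $s_j$ be the conditional probability of an unperturbed switch at level $j$. If $\epsilon\le1/2$, then $s_j\ge\frac12\min(p_j,1-p_j)$.

Let $F_j/3$ be the stationary flow from level $j$ to level $j+1$, which equals the reverse flow. Then $F_0=\epsilon\pi_0$, $F_{m-1}\ge\epsilon\pi_m$, and
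$$F_j=(1-s_j)\pi_j,\qquad F_{j-1}=(1+2s_j)\pi_j\qquad(0<j<m).$$
Thus $F_j\le e^{-s_j}F_{j-1}$. Since $\sum_{l=1}^j\min(l,m-l)\ge j^2/4$ for $j<m$, we get
$$\pi_j\le\epsilon e^{-\delta(j-1)^2/8}\quad(0<j<m),\qquad \pi_m\le e^{-\delta(m-1)^2/8}.$$
Summing $p_j\pi_j$ gives $1-V=O(\epsilon+e^{-1/(8\delta)})$. These bounds also give $\pi(p>1/2)=O(me^{-m/32})$. Moreover,
$$3\sum_{0<j<m}js_j\pi_j=\sum_{0<j<m}j(F_{j-1}-F_j)\le\sum_{j<m}F_j\le1,$$
so $\sum_{p_j\le1/2}p_j^2\pi_j\le\delta$. The Cauchy–Schwarz inequality now gives $1-V=O(\sqrt\delta)$.

For the lower bound, put $\kappa=(\delta/3)^{m+1}$. The path
$$(0,0)\to(1,0)\to\dots\to(m,0)\to(m-1,1)\to(m,1)$$
has probability at least $\epsilon\kappa/3$, while $(m,1)$ is left with probability $\epsilon/3$. Balancing the flows into and out of $(m,1)$ gives $\pi(m,1)\ge\kappa\pi(0,0)$. Since $\pi(j>0)\le m(1-V)$ and $\pi(a=1)=1-V$, we find
$$1-V\ge\pi(m,1)\ge\kappa\bigl(1-(m+1)(1-V)\bigr).$$
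As $(m+1)\kappa\le1$, this implies $1-V\ge\kappa/2$. ∎

For fixed $\delta\le1/2$, every stationary contribution in every game is therefore bounded away from $0$ and $1$ as $\epsilon\to0$. This corrects the corollary in Ref. [3], according to which the limit in the linear game is $0$ or $1$. It agrees with the simulations reported there, in which contributions persist at small noise.

### Provisioning at the ceiling

Our main result is that Proposition 1 cannot be improved, even among dilemmas with the strongest possible free-riding equilibrium.

> **Proposition 3:** Fix $\delta=1/m$, $0<\epsilon<1$ and $x\in[1-V,V]$. There is a sequence of public goods dilemmas, depending on these parameters and with $n\to\infty$, in which universal free-riding is $(n-1)$-strong and
> $$\frac1n\sum_iE[p_i]\to x.$$
> Moreover, there are horizons $H\le(\log n)^{O(1)}$ such that the expected contribution, averaged over all players and the first $H$ rounds, tends to $x$ uniformly in the initial state.

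The games are indexed by an integer $q\to\infty$. Constants may depend on $\delta$ and $\epsilon$. The phrase "with high probability" means with probability tending to one, uniformly in the initial state. Set
$$L=\lceil(\log q)^2\rceil,\qquad P=L^2,\qquad M=\lceil q^{1/6}\rceil.$$
We first build a game of the form (1) with nonnegative, nondecreasing benefits. The remaining requirements are met in the last step.

**Signals.** Let $\Delta b=b_i(c^t_{-i})-b_i(c^{t-1}_{-i})$. We distinguish four *signals* that a player may receive in round $t$. Each determines the rule that follows an unperturbed switch.

| Signal | Condition | Switch to $1$ | Switch to $0$ |
|---|---|---|---|
| $0$ | $\Delta b=0$ | downward | downward |
| $+$ | $\Delta b>1$ | upward | downward |
| $-$ | $\Delta b<-1$ | downward | upward |
| $*$ | $\Delta b>1$ if $c_i^{t-1}=0$; $\Delta b<-1$ if $c_i^{t-1}=1$ | upward | upward |

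Each signal defines a Markov kernel on individual states. Signal $0$ gives the solitary free-rider, and signal $*$ gives the solitary contributor.

For a word $w$ of signals, let $\lambda(w)$ be the probability of contributing in the round after $w$, starting from the law $\pi$. The probability that a player has no reset in $l$ given consecutive rounds is at most
$$\theta_l=\bigl(1-(\epsilon/3)^{m+1}\bigr)^{\lfloor l/(m+1)\rfloor}.$$
Two learners with the same signals and random draws agree after a reset. In particular, $|\lambda(w)-V|\le\theta_l$ whenever $w$ ends in $l$ stars.

> **Lemma 1:** Fix a set $A$ of players, a word $w$ of length $l$, a round $t\ge l$ and $\eta>0$. Except with probability at most $3e^{-2|A|\eta^2}$, the following implication holds. If all members of $A$ receive $w$ in rounds $t-l,\dots,t-1$, then the share of contributors in $A$ in round $t$ is within $2\eta+\theta_l$ of $\lambda(w)$.

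**Cells and the clock.** A *cell* is a group of $M$ players with common benefit $2I$. Its *input* $I$ is a nondecreasing Boolean function of the current actions of players outside the cell. Its *output* is $1$ if the current share of contributors in the cell exceeds a given threshold, and $0$ otherwise. We say that $I$ *changes in round $t$* if $I^t\ne I^{t-1}$.

Given Boolean functions $z_0,\dots,z_{P-1}$ of the action profile, a *regular cycle* is a run of $P$ rounds, called *phases* $0,\dots,P-1$, such that in phase $\phi$ only $z_\phi$ equals $1$.

> **Lemma 2:** There are a constant $T$, a threshold defining *fast cells*, and a horizon $H\le(\log q)^{O(1)}$ with $H\to\infty$, for which the following hold.
>
> (i) In any game with at most $q^2$ fast cells, with high probability each of them behaves as follows in all rounds $T\le t\le H$. Its output is $0$ if its input did not change in rounds $t-T,\dots,t-1$. Its output is $1$ if the only change in those rounds occurred in round $t-1$.
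>
> (ii) There is a group of $O(MP^2)$ players, the *clock*, whose benefits are nonnegative, nondecreasing functions of one another's actions. There are also nondecreasing Boolean functions $z_0,\dots,z_{P-1}$ of their actions such that, with high probability, all but $o(H)$ of the first $H$ rounds lie in regular cycles.

Both lemmas are proved in Methods.

**Recording the totals.** Place $q^2$ further players in a $q\times q$ array. A *line* is a row or a column, and $S_g$ is the number of contributors in line $g$.

For $L\le\phi<P$, let $w_\phi$ consist of the first $\phi-1$ letters of the sequence
$$\underbrace{0,\dots,0}_{L-1},\ +,\ *,\ *,\ \dots$$
These are the signals that we intend the array to receive in phases $1,\dots,\phi-1$. Define the window
$$W_\phi=\bigl\{v\in\{0,\dots,q\}:\ |v-q\lambda(w_\phi)|\le q^{2/3}\bigr\}.$$
Apply Lemma 1 with $\eta=q^{-1/3}/4$, noting that $\theta_{L-1}=o(q^{-1/3})$. A union bound over lines, words and rounds shows that, with high probability, up to round $H$,
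$$S_g\in W_\phi\ \text{ whenever all members of line $g$ have just received } w_\phi.\tag{5}$$

For each $L\le\phi\le P-2$, each line $g$ and each $v\in W_\phi$, add two fast cells with inputs
$$z_\phi\wedge[S_g\ge v]\qquad\text{and}\qquad\Bigl(\bigvee_{\psi\ne\phi}z_\psi\Bigr)\vee[S_g>v].$$
Here $[\,\cdot\,]$ denotes an indicator. Let $\mu_{\phi+1}(\phi,g,v)$ be the conjunction of $z_{\phi+1}$ and their two outputs. For $\phi+1<\psi<P$, add a fast cell with input $\mu_{\psi-1}(\phi,g,v)$, and let $\mu_\psi(\phi,g,v)$ be the conjunction of its output and $z_\psi$. All these functions are nondecreasing.

We work from now on in the event that (5) and Lemma 2 hold. In a regular cycle, the first two inputs are constant during phases $0,\dots,\phi-1$, and $\phi\ge L>T$. In phase $\phi$, the first changes exactly when $S_g\ge v$, and the second changes exactly when $S_g\le v$. Each later input is zero until its designated phase. Lemma 2(i) and induction on $\psi$ therefore give
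$$\mu_\psi(\phi,g,v)=1\iff\text{the phase is $\psi$, and $S_g=v$ held in phase $\phi$ of this cycle}.\tag{6}$$
We have used $O(q^{5/3}P^2)$ cells. Together with the clock, they contain $O(q^{11/6}P^2)=o(q^2)$ players.

**Benefits in the array.** For an array player $i$, let $e_i$ be the number of contributors in the array outside her row and column. Write $g_i$ for her column. Counting gives
$$\sum_{\text{rows }g\not\ni i}S_g-S_{g_i}=e_i-c_i.\tag{7}$$
For $L\le\phi<\psi<P$, define
$$d_{i,\phi,\psi}=\frac12+\sum_{\text{rows }g\not\ni i}\ \sum_{v\in W_\phi}v\,\mu_\psi(\phi,g,v)+\sum_{v\in W_\phi}(q-v)\,\mu_\psi(\phi,g_i,v).$$
With $\Lambda=4q^2$, give player $i$ the benefit
$$b_i=\sum_{\psi=L}^{P-1}z_\psi\Bigl(\Lambda^{P-\psi}(q+e_i)+\sum_{\phi=L}^{\psi-1}\Lambda^{P-\phi}d_{i,\phi,\psi}\Bigr).\tag{8}$$
This is a function of the other players' current actions only. It is nondecreasing, since it is a polynomial with nonnegative coefficients in nonnegative, nondecreasing functions.

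Consider a regular cycle, and let superscripts denote its phases. The benefit (8) is zero in phases $0,\dots,L-1$ and exceeds one in phase $L$. The array thus receives the intended signals in phases $1,\dots,L$.

Suppose that it has received them in phases $1,\dots,\psi$, where $L\le\psi\le P-2$. By (5), all line totals in phases $L,\dots,\psi$ lie in their windows. For each such phase $\phi$, equations (6) and (7) show that in every later phase $\psi'$,
$$d_{i,\phi,\psi'}=q+e_i^\phi-c_i^\phi+\tfrac12.$$
From phase $\psi$ to phase $\psi+1$, the terms with $\phi<\psi$ in (8) keep their values. The benefit therefore changes by
$$\Delta b=\Lambda^{P-\psi-1}\Bigl(2q^2(1-2c_i^\psi)+q+e_i^{\psi+1}\Bigr).$$
Since $0<q+e_i\le q^2$, this exceeds $1$ if $c_i^\psi=0$ and is below $-1$ if $c_i^\psi=1$. Every array player thus receives $*$ in phase $\psi+1$, which completes the induction.

By (5), in every phase after $2L$ the share of contributors in the array is within $q^{-1/3}+\theta_L$ of $V$. As $L=o(P)$, Lemma 2(ii) shows that the array's expected average contribution over the first $H$ rounds tends to $V$.

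**Making the equilibrium $(n-1)$-strong.** Add at least $q$ more players, called *guards*, with $b_i=0$. They are solitary free-riders. The clock and the cells are a vanishing share of the population, so we can choose the number of guards to make the population average tend to any prescribed $x\in[1-V,V]$.

Now replace every benefit by
$$\tilde b_i=b_i\cdot[\text{some guard contributes}]+2\cdot[\text{all players other than $i$ contribute}].$$
These benefits are nondecreasing and do not depend on the player's own action. They vanish when no other player contributes and are at least $2$ when all others do. The game is thus a public goods dilemma.

Take any profile in which some players contribute, but not all. If a guard contributes, her payoff is $0$. If no guard contributes, every contributor's payoff is $0$. In both cases some contributor is worse off than under universal free-riding, so that equilibrium is $(n-1)$-strong.

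It remains to check that the replacement does not affect the average. Put $\nu=\epsilon\delta/3$. In any game, conditional on play through round $t-1$, the actions in round $t\ge1$ are independent, and perturbations give each action probability at least $\nu$. With high probability, therefore, in each of the rounds $1,\dots,H+1$ some guard contributes and at least two do not. On this event $\tilde b=b$ in those rounds.

Start the unmodified process from the state reached in round $2$ and give it the same random draws. With high probability the two processes agree for $H$ rounds. Our estimates were uniform in the initial state, so the finite-horizon claim follows. Starting from the stationary distribution gives the stationary claim. ∎

## Discussion

For fixed learning parameters, the closure of the set of stationary average contributions over all public goods dilemmas is exactly $[1-V,V]$. The set does not grow if we allow arbitrary two-action games. It does not shrink if we require the free-riding equilibrium to be $(n-1)$-strong. Beyond the linear game, neither strict dominance nor maximal $k$-strength places any further restriction on the average contribution.

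For $\epsilon\le1/2$, Propositions 2 and 3 give dilemmas in which the share of free-riding is $O(\sqrt\delta)$. With sufficiently small noise, the share can be made exponentially small in $1/\delta$. High responsiveness is thus unnecessary for almost full provision. The population also need not wait for a coincidence of $k$ perturbations, since the level is reached, on average, within a horizon that is polylogarithmic in its size.

Several ingredients have antecedents. Recovering each player's bit from a short common message and the others' bits is familiar from hat-guessing games and index coding [11, 12]. Building reliable components from groups of noisy ones goes back to von Neumann [13]. Computation has also been embedded in replicator dynamics [14]. The construction above realizes these ideas with directional learners, under strict dominance and nonnegative externalities, while using only a vanishing share of the players.

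The games are extremal examples and are not meant to describe an experiment. They are asymmetric and nonlinear, and their benefits can reach $\exp((\log n)^{O(1)})$ times the cost. Our results neither prove nor refute the bound of one half for the linear well-mixed game. How closely $V$ can be approached with linear benefits on a network, or with benefits of bounded size, remains open.

## Methods

### Averaging

We prove Lemma 1. Give each member of $A$ a copy who starts in round $t-l$ from an independent sample of $\pi$, receives $w$, and uses the member's random draws. The copies' actions in round $t$ are independent, with mean $\lambda(w)$. The events that different members have no reset in rounds $t-l,\dots,t-1$ are also independent, and each has probability at most $\theta_l$.

Hoeffding's inequality [15] bounds by $e^{-2|A|\eta^2}$ the probability that an average of $|A|$ independent indicators deviates from its mean by $\eta$ in a given direction. Outside three such events, the copies' average is within $\eta$ of $\lambda(w)$, and at most a share $\theta_l+\eta$ of the members have no reset. A member who receives $w$ and is reset acts like her copy in round $t$. This proves the implication. We have not conditioned on the signals, so they may depend on the members' past actions. ∎

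### Cells

The remaining subsections prove Lemma 2. Put $\lambda_0=1-V$. Leading zeros in a word do not affect $\lambda$, and a word of zeros has value $\lambda_0$.

Switches in both directions have positive probability under $\pi$. Replacing signal $0$ by $+$ or $-$ turns the downward rule into the upward rule for one direction and changes nothing else. Hence $\lambda(+)>\lambda_0$ and $\lambda(-)>\lambda_0$. The threshold of a *fast cell* is the midpoint between $\lambda_0$ and $\min\{\lambda(+),\lambda(-)\}$.

Let $y_j$ be the value of $\lambda$ on the word consisting of $+$ followed by $j-1$ zeros. Since $y_1>\lambda_0$ and $y_j\to\lambda_0$, the sequence attains its maximum for a last time at some index $\tau$. Then $y'=\sup_{j>\tau}y_j$ satisfies $\lambda_0\le y'<y_\tau$. The threshold of a *slow cell* is the midpoint between $y'$ and $y_\tau$.

Choose constants $T>\tau$ and $\eta>0$ so that $2\eta+\theta_T$ is less than half of each of these two gaps. All members of a cell receive $+$, $-$ or $0$ according as its input rises, falls or stays constant. Apply Lemma 1 to the $3^T$ possible words, to at most $q^2$ cells, and to all rounds $T\le t\le H$, for any $H\le(\log q)^{O(1)}$. With high probability every cell obeys the following rules, which refer to its input during rounds $t-T,\dots,t-1$.

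- **(a)** If there is no change, the output in round $t$ is $0$.
- **(b)** If the cell is fast and the only change is in round $t-1$, the output is $1$.
- **(c)** If the cell is slow and the only change is a rise in round $t-j$, the output is $1$ for $j=\tau$ and $0$ for $j>\tau$.

This proves part (i). Below we assume that these rules hold and consider only rounds up to $H$.

### Delay lines

A cell may stay on for several rounds after its input changes. We now combine cells to obtain pulses that last exactly one round. A *burst at $s$* is a change in round $s$, possibly followed by another in round $s+1$.

We claim that there is an integer constant $C$ with the following property. For each $\ell>\tau$, at most $C\ell$ cells can be connected by nondecreasing functions to form a *delay line* with input $I$ and output $D_\ell I$. Suppose that $I$ has no change in the $C\ell$ rounds before a round $t_0\ge C\ell$. Suppose also that its changes in rounds $t_0,\dots,t-1$ are bursts starting at least $C$ rounds apart, where $t\ge t_0$. Then
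$$(D_\ell I)^t=1\iff\text{a burst began in round }t-\ell.\tag{9}$$

First let $\tau<\ell\le2\tau+1$, and put $K=\ell(T+1)$. Connect $K$ fast cells in series, with outputs $A_1,\dots,A_K$. The first has input $I$, and each later one has the previous output as its input. Add a slow cell with output $B$ and input
$$J=A_{\ell-\tau}\vee\dots\vee A_K.$$
The output of this module is $A_\ell\wedge B$.

Rule (a) and induction on $r$ give the following fact. If $I$ has no change from round $s$ on, then $A_r=0$ from round $s+r(T+1)-1$ on, up to and including the round of the next change. After $T'=(K+2)(T+1)$ rounds without a change, every $A_r$ has therefore been zero for at least $T+2$ rounds. We then say that the module is *at rest*. Its output at rest is $0$.

Let a burst reach a resting module, and count rounds from the start of the burst. By (a) and (b), $A_r$ is zero before round $r$ and one in round $r$. The input has no change from round $2$ on, so $A_\ell=0$ from round $K+1$ on.

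The function $J$ rises in round $\ell-\tau$ and stays at one through round $K$. By (a) and (c), $B$ is one in round $\ell$ and zero in rounds $\ell+1,\dots,K$. Thus $A_\ell\wedge B$ equals one in round $\ell$ only. The module is at rest again by round $T'+2$.

For larger $\ell$, write $\ell$ as a sum of integers in $[\tau+1,2\tau+1]$ and connect the corresponding modules in series. A one-round pulse is a burst, and each module preserves the spacing of bursts. During a period without input changes, the modules come to rest one after another, each taking at most $T'+1$ further rounds. Taking $C$ to be the largest of the finitely many values of $T'+2$ proves (9).

### The clock

The clock is a loop of delay lines that is occasionally cleared and restarted. Restarting allows it to recover from any initial state.

Let $n_0$ be the least integer with $(1-\nu)^{n_0}\le P^{-4}$, so that $n_0=O(\log P)$. Take $n_0$ players with benefit zero, and let $\sigma$ indicate that all of them contribute. We call a round with $\sigma=1$ a *firing*. Using separate delay lines, define
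$$Q=\bigvee_{\ell=P}^{(2C+1)P}D_\ell\sigma,\qquad Y=Q\vee z_0,\qquad z_\phi=D_{P+\phi}Y\quad(0\le\phi<P).$$
These definitions are not circular. The output of a delay line is a function of its members' current actions, while its input enters only their payoffs. No cell's input involves its own members. The construction uses $O(P^2)$ cells.

Put $C'=C(2C+1)+1$. Suppose that a firing in round $s>C'P$ is preceded by $C'P$ rounds without one, and consider the rounds before the next firing. By (9), $Q=1$ exactly in rounds $s+P,\dots,t_0-1$, where $t_0=s+(2C+1)P+1$. Hence $Y$ has no change in the $2CP$ rounds before $t_0$, and (9) applies to every $z_\phi$ from then on.

In round $t_0$ both $Q$ and $z_0$ are zero, so $Y$ falls. From then on $Y=z_0$. By (9) and induction on the round, the bursts of $Y$ begin exactly at $t_0,t_0+P,t_0+2P,\dots$. For $t\ge t_0+P$ it follows that
$$z_\phi^t=1\iff t-t_0\equiv\phi\pmod P.$$
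All but $O(P)$ of the rounds between this firing and the next one, or the end of the horizon, therefore lie in regular cycles.

It remains to control the firings. Set
$$\rho=\lambda_0^{n_0},\qquad H=\lceil P^2/\rho\rceil.$$
Since $\nu\le\lambda_0\le1-\nu$, we have $P^6\le H\le P^{O(1)}$.

The $n_0$ players are independent solitary free-riders, and $n_0\theta_P\to0$. From any state, the probability of a firing $P$ rounds later thus lies in $[\rho/2,2\rho]$ for large $q$. Also, the conditional probability of a firing in any round $t\ge1$, given earlier play, is at most $P^{-4}$. These bounds have three consequences.

1. The expected number of firings in rounds $1,\dots,H$ is $O(P^2)$. With high probability there are at most $P^3$.
2. The probability of a firing in rounds $1,\dots,C'P$, or of two firings in rounds $1,\dots,H$ at most $C'P$ apart, is $O(P^2\cdot P\cdot P^{-4})=o(1)$.
3. The probability of no firing in rounds $1,\dots,\lfloor H/\sqrt P\rfloor$ is at most $e^{-\Omega(\sqrt P)}$, as one sees by inspecting every $(P+1)$st round.

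With high probability, then, every firing in rounds $1,\dots,H$ restarts the clock as described. At most $H/\sqrt P+O(P^4)=o(H)$ rounds lie outside regular cycles. This proves part (ii). ∎
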